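# On the convergence of the noising method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The noising method perturbs the weights of a discrete optimization problem, applies local search to the perturbed problem, and repeats with fresh noise. Since one perturbation governs many moves, the convergence theorems for simulated annealing do not cover it. This paper analyzes the method on finite problems with symmetric, connected neighborhoods, when independent, identically distributed, symmetric noise is added to the weights.

Suppose that the noise is continuous, with exponential tails of scale $d/\log k$ at iteration $k$. The method is shown to converge to the global optima if $d$ exceeds Hajek's critical depth, and to fail if $d$ is smaller. This holds whenever a fixed fraction of the descents are limited to a bounded number of random trials. It also holds for complete descents in random order, if every solution has a noise term of its own or if the problem is a 0–1 linear program with single flips. In the last case, other tail profiles minimize an explicit, different objective.

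In general, complete descents cannot be made to converge. A weighted MAX-2-SAT instance with four variables defeats every sequence of symmetric noise distributions and every pivoting rule. On $n$ disjoint copies of it, the method started at random needs exponentially many iterations even to visit a near-optimal solution.

*Keywords:* Noising method; Generalized hill climbing; Simulated annealing; Discrete optimization; Convergence; Local search

## 1. Introduction

NP-hard discrete optimization problems are often attacked by heuristics that improve a solution step by step. The simplest is *local search*, which moves to a better neighbor for as long as one exists. In the traveling salesman problem, for instance, a solution is a tour, its cost is the total weight of its edges, and a neighbor may be obtained by exchanging two edges for two others. Such a *descent* ends at a local optimum, which need not be globally optimal.

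Randomness offers two ways to escape. *Simulated annealing* randomizes the acceptance of each move. The *noising method* of Charon and Hudry [4] randomizes the problem: it adds noise to the data, performs a descent on the perturbed data, and repeats while the noise is reduced. Related heuristics include data perturbation in machine learning [8] and weight annealing [12].

For simulated annealing, Hajek [9] proved that the temperatures $d/\log k$ give convergence to the global optima exactly when $d$ is at least the greatest depth $d^*$ of a non-global local optimum. Anily and Federgruen [2] treat other acceptance probabilities. Johnson and Jacobson [10] sought a theory that would include the noising method, through their *generalized hill climbing* (GHC) algorithms. They give sufficient conditions for convergence, but leave these to be verified separately for each problem when the noise is attached to solution components.

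Charon and Hudry [5] show that simulated annealing is a noising method if suitable fresh noise is added to each cost change. Angelini et al. [1] find numerically that redrawing a subsample of the data at every move imitates the Metropolis algorithm, and that retaining the subsample degrades performance. These results do not decide what happens when noise on the data stays fixed during a descent. The theory of Markov chains with rare transitions [3,14] does not decide it either. That theory gives convergence to the minima of a virtual energy, and the difficulty is to relate this energy to the cost.

The principal contribution of this paper is a convergence theory for the noising method with independent, identically distributed, symmetric noise added to the weights. The problems are finite, with symmetric and connected neighborhoods. The positive results assume continuous noise and a regularly decreasing temperature (Definition 2.3).

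1. With exponential tails, the method has Hajek's threshold $d^*$ on every problem, provided that some descents consist of a few random trials. The other descents are arbitrary.
2. With exponential tails, complete descents in random order have the same threshold if each solution has its own noise term, or if the problem is a 0–1 linear program with single flips. For the latter class, under slow cooling, the exponential profile is the only tail profile that always gives convergence.
3. On one small MAX-2-SAT instance, complete descents fail for every noise sequence and every pivoting rule. On disjoint copies of this instance, recording the best solution seen does not help for an exponential number of iterations.

The paper is organized as follows. Section 2 defines the model. Section 3 presents the convergence results, and Section 4 the nonconvergence results. Section 5 gives examples, and Section 6 discusses implications. The proofs of the theorems and corollaries are in the appendices.

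## 2. Definitions and notation

A problem consists of

1. a finite set $E$ of *components*, with real weights $w_e$;
2. a set $\Omega$ of $N$ solutions, where solution $i$ uses the components $E(i)\subseteq E$ and has cost $c_i=\sum_{e\in E(i)}w_e$;
3. a neighborhood function $\eta$ that makes $\Omega$ a connected undirected graph, with $E(i)\ne E(j)$ for $j\in\eta(i)$.

Let $G$ be the set of solutions of minimum cost, and let $\Delta_{i,j}=c_j-c_i$. A *local optimum* is a solution with no cheaper neighbor.

**Definition 2.1.** The *elevation* $h(i,j)$ is the minimum, over all paths from $i$ to $j$, of the largest cost on the path, endpoints included. The *depth* of $i\notin G$ is
$$D(i)=\min\{h(i,j):c_j<c_i\}-c_i .$$
The *critical depth* $d^*$ is the largest depth, or zero if $G=\Omega$.

Note that $h$ is symmetric, $h(i,i)=c_i$, and
$$h(i,j)\le\max\{h(i,l),h(l,j)\}.\tag{1}$$

The noising method is depicted in Fig. 1. Each distribution $\mu_k$ is symmetric about zero and is fixed before the run begins.

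```
Choose an initial solution X_0
For k = 1, 2, ... :
    Draw fresh independent values ξ_e(k), e ∈ E, from μ_k
    Set v_e = w_e + ξ_e(k) for all e ∈ E
    Perform a descent from X_{k-1} with the weights v
    Let X_k be the last solution of this descent
```

Fig. 1. The noising method.

**Definition 2.2.** A *descent* is a finite, possibly empty, sequence of moves between neighbors, each of which strictly decreases the perturbed cost. The *pivoting rule* that selects the moves may use the current noise and the whole past. A descent is *complete* if it ends at a local optimum of the perturbed cost.

A *trial* generates a uniformly random neighbor and moves there if its perturbed cost is smaller. An *$M$-trial descent* consists of $M\ge1$ trials. A *random complete descent* makes trials until it is complete.

In GHC notation, a trial is accepted when $R_k(i,j)>\Delta_{i,j}$, where
$$R_k(i,j)=\sum_{e\in E(i)}\xi_e(k)-\sum_{e\in E(j)}\xi_e(k).$$
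Unlike the acceptance variables in [10], these take both signs and are dependent along a descent.

**Definition 2.3.** A *cooling schedule* is a positive nonincreasing sequence $t_k\to0$ with $t_{2k}/t_k\to1$. Write $\beta_k=1/t_k$ and $f_k(a)=\Pr(\xi_e(k)>a)$. The noise has *tail profile* $\psi:(0,\infty)\to(0,\infty)$ for this schedule if the $\mu_k$ have no atoms and
$$\lim_{k\to\infty}t_k\log f_k(a)=-\psi(a)\quad\text{for all }a>0.\tag{2}$$
The noise has *exponential tails* if $\psi(a)=a$. By convention, $\psi(0)=0$.

**Definition 2.4.** A process $(X_k)$ with a given cooling schedule *obeys Hajek's rule* for the cost $c$ if the following statements hold.

(i) If $\liminf t_k\log k>d^*$, then $\Pr(X_k\in G)\to1$ from every initial solution.

(ii) If $t_k\log k\to d\in(0,d^*)$, then this convergence fails from some initial solution.

The boundary case $d=d^*$ is not treated.

## 3. Proof of convergence

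Lemma 3.1 limits how high a perturbed descent can climb. Theorem 3.1 gives sufficient conditions for Hajek's rule. Theorems 3.2–3.4 verify these conditions for three forms of the noising method.

**Lemma 3.1.** *Every solution $l$ visited by a descent from $i$ under the noise $\xi$ satisfies $c_l\le c_i+\|\xi\|_1$. Hence, if the descent ends at $j$, then $\|\xi\|_1\ge h(i,j)-c_i$.*

**Proof.** The perturbed cost of $l$ is at most that of $i$. Therefore
$$c_l-c_i\le\sum_{e\in E(i)\setminus E(l)}\xi_e-\sum_{e\in E(l)\setminus E(i)}\xi_e\le\|\xi\|_1 .\qquad\square$$

Thus reusing a perturbation never permits a climb larger than its norm. Convergence also requires that enough barriers can be crossed at exactly this price.

Let $(X_k)$ be any random sequence in $\Omega$, and fix an integer $r\ge1$. When $X_k=i$, let $P_k(i,j)$ be the conditional probability that $X_{k+r}=j$, given the history up to iteration $k$. All $o(1)$ terms below are uniform over histories.

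**Definition 3.1.** An ordered pair $(i,j)$ is a *link at level $\lambda$* if
$$P_k(i,j)\ge\exp\{-\beta_k(\lambda-c_i+o(1))\}.$$
A *chain at level $\lambda$* is a sequence of solutions whose consecutive pairs are links at level $\lambda$.

Theorem 3.1 requires neither reversibility nor the Markov property.

**Theorem 3.1.** *Let $c$ be any cost function on $\Omega$, and let $(t_k)$ be a cooling schedule. Suppose that, for some $r\ge1$ and some $S\subseteq\Omega$,*

(a) *$P_k(i,j)\le\exp\{-\beta_k(h(i,j)-c_i-o(1))\}$ for all $i,j$;*

(b) *for every $i$ there is an $s\in S$ with $h(i,s)=c_i$;*

(c) *for every $i$ and every $s\in S$ there is a chain from $i$ to $s$ at level $h(i,s)$, all of whose terms after the first lie in $S$;*

(d) *$\Pr(X_k=i\mid X_0=i)>0$ for every local optimum $i$ and every $k$.*

*Then $(X_k)$ obeys Hajek's rule for $c$.*

**Proof.** See Appendix 1.

Note that every noising method satisfies (d). With positive probability the noise is nonpositive on $E(i)$ and nonnegative elsewhere, and then a local optimum $i$ has no improving move.

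Theorem 3.2 shows that occasional short descents ensure convergence on every problem.

**Theorem 3.2.** *Let the noise have exponential tails. At iteration $k$, let an independent coin select an $M_k$-trial descent with probability $p_k>0$, and let the descent be arbitrary otherwise. If*
$$t_k\,\bigl(M_k+\log(1/p_k)\bigr)\to0,$$
*then the noising method obeys Hajek's rule for $c$.*

**Proof.** See Appendix 2.

A complete descent cannot pause at will on its way up a barrier. Theorem 3.3 shows that this does no harm when the solutions themselves are perturbed.

**Theorem 3.3.** *Let the noise have exponential tails, and suppose that every solution uses a component that no other solution uses. Then the noising method with random complete descents obeys Hajek's rule for $c$.*

**Proof.** See Appendix 3.

Call a problem a *flip problem* if $\Omega$ is a family of subsets of $E$, $E(i)=i$, and two solutions are neighbors exactly when they differ in one component. These are the 0–1 programs with a linear objective and any constraints that leave the flip graph connected. Theorem 3.4 identifies the objective that the method actually minimizes on them.

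**Theorem 3.4.** *For a flip problem and noise with tail profile $\psi$, the noising method with random complete descents obeys Hajek's rule for the cost*
$$\tilde c_i=\sum_{e\in i}\operatorname{sgn}(w_e)\,\psi(|w_e|),$$
*with $G$ and $d^*$ computed from $\tilde c$.*

**Proof.** See Appendix 4.

Corollary 3.1 singles out the exponential profile. Schuur [13] gives a related classification of single-move acceptance rules under detailed balance.

**Corollary 3.1.** *Let the noise have tail profile $\psi$, and let $t_k\log k\to\infty$. The noising method with random complete descents converges to the global optima of every flip problem if and only if $\psi(a)/a$ is constant.*

**Proof.** See Appendix 4.

## 4. Proof of nonconvergence

Let $\Phi$ be the weighted MAX-2-SAT instance in Table 1. A solution is an assignment $x_1x_2x_3x_4$, its components are the clauses that it violates, and a move flips one variable. Clauses 4 and 5 are separately weighted copies of the same clause.

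Table 1. The instance $\Phi$.

| Clause | Violated when | Weight |
|---|---|---|
| 1 | $x_1=1,\ x_3=0$ | 4 |
| 2 | $x_2=1,\ x_3=0$ | 4 |
| 3 | $x_3=1$ | 9 |
| 4 | $x_4=0$ | 4 |
| 5 | $x_4=0$ | 2 |
| 6 | $x_1=0,\ x_2=0$ | 100 |
| 7 | $x_1=0,\ x_3=1$ | 100 |
| 8 | $x_2=0,\ x_3=1$ | 100 |
| 9 | $x_3=0,\ x_4=1$ | 100 |

Only five assignments cost less than 100:
$$c_{1000}=c_{0100}=10,\qquad c_{1100}=14,\qquad c_{1110}=15,\qquad c_{1111}=9 .$$
Let $\Phi_n$ consist of $n$ copies of $\Phi$ on disjoint variables. Its optimal cost is $9n$.

Theorem 4.1 shows that no tuning makes complete descents succeed on these instances.

**Theorem 4.1.** *Let $\mu_1,\mu_2,\dots$ be arbitrary symmetric distributions, which may depend on $n$. Run the noising method from a uniformly random assignment, with complete descents and any pivoting rule.*

(i) *On $\Phi$, $\Pr(X_k\notin G)\ge2^{-14}$ for every $k$.*

(ii) *On $\Phi_n$, with probability at least $1-Ke^{-\alpha n}$, every solution visited during the first $K$ descents costs at least $(9+\alpha)n$, where $\alpha=2^{-31}$.*

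**Proof.** See Appendix 5.

Note that the noise need not decrease, and may be zero at some iterations. The theorem therefore covers reheating and interleaved unperturbed descents, as well as steepest descent and cyclic scanning. The constants have not been optimized.

Corollary 4.1 shows that the order of $M_k$ in Theorem 3.2 cannot be increased.

**Corollary 4.1.** *Let the noise have exponential tails, and use an $M_k$-trial descent at every iteration $k$. If $\liminf t_kM_k>0$, then, after the weights of $\Phi$ are multiplied by a suitable positive constant, $\liminf\Pr(X_k\notin G)>0$ from every initial solution.*

**Proof.** See Appendix 6.

Corollary 4.2 shows that the same instances are easy when the descents are short.

**Corollary 4.2.** *There are constants $b,b'>0$ with the following property. On $\Phi_n$, one-trial descents with Laplace noise of constant scale $1/(b\log n)$ are at the optimum after $\lceil n^{b'}\rceil$ iterations, with probability tending to one as $n\to\infty$.*

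**Proof.** See Appendix 6.

## 5. Illustrative examples

Section 5.1 applies the convergence theorems to standard problems. Section 5.2 considers other common noise distributions. Section 5.3 explains the failure on $\Phi$.

### 5.1. Noising with Laplace or logistic noise

Laplace and logistic noise of scale $t_k$ have exponential tails. For the traveling salesman problem, take the edges as components. For clique partitioning, take the pairs of vertices, a pair being used when both vertices lie in one class. In either case, Theorem 3.2 applies if each descent is limited to one random trial with probability $0.01$. The schedule $t_k=1/\sqrt{\log(k+1)}$ then gives convergence on every instance with a symmetric, connected neighborhood.

Alternatively, add one component of weight zero for each solution and use random complete descents. Theorem 3.3 then applies. The extra noise values need only be drawn for the solutions that a descent examines.

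### 5.2. Noising with Gaussian, Cauchy, or uniform noise

Gaussian noise of variance $t_k/2$ has profile $\psi(a)=a^2$. On a maximum weight independent set problem with single flips, Theorem 3.4 shows that slow cooling maximizes the sum of the *squared* weights. Cauchy noise of scale $e^{-1/t_k}$ has profile $\psi\equiv1$. When all vertex weights are positive, it maximizes the number of vertices.

Uniform and Gaussian noise fail under every sequence of scales. Consider independent sets in a star whose center has weight 2 and whose three leaves have weight 1. A complete descent leaves the solution consisting of the center with probability at most $f_k(2)$. It ends there, from any solution, with probability at least $f_k(1)^3/2$.

For uniform noise, $f_k(2)\le32f_k(1)^3$, since $f_k(2)>0$ implies $f_k(1)>1/4$. For Gaussian noise, $f_k(2)/f_k(1)^3$ is continuous in the variance and tends to 0 and 4 at the two extremes, so it is also bounded. By Lemma A.3 in Appendix 5, a run started at the center is there with probability bounded away from zero at all iterations.

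### 5.3. Noising with complete descents on $\Phi$

The local optima $1000$ and $0100$ have depth 5, and the inexpensive way out passes through $1100$. Stopping at $1100$ requires noise of norm at least 8, because both ways back must be blocked. Continuing to $1110$ requires norm at least 9, because the noise that permits the first move opposes the second. By contrast, any norm above 6 is enough to leave the optimum.

Let the tails be exponential, and let $\pi_k=\Pr(X_k\notin\{1000,0100\})$. Inequality (6) and Appendix 5 give
$$\pi_k\le(1-\rho_k/256)\,\pi_{k-1}+e^{-(8-o(1))/t_k},\qquad \rho_k\ge e^{-(6+o(1))/t_k}.$$
If $\liminf t_k\log k>6$, then $\sum\rho_k=\infty$, and so $\pi_k\to0$. Slow cooling makes the method converge to the wrong solutions.

## 6. Implications and conclusions

This paper gives conditions under which local search on randomly perturbed weights converges, and shows that some such conditions are needed. With exponential tails and occasional short descents, no problem-by-problem verification is required, and the cooling threshold is that of simulated annealing.

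Two natural design choices can destroy convergence. One is uniform or Gaussian noise. The other is to finish every descent, which on $\Phi_n$ changes the number of iterations required from polynomial to exponential.

The results do not cover multiplicative noise or perturbed city coordinates. Theorem 4.1 does not cover methods that adapt the noise to the run or restart from the best solution found. It remains open whether random complete descents with exponential edge noise converge on all instances of the traveling salesman or maximum cut problem.

## Appendix 1. Proof of Theorem 3.1

The proof balances expected numbers of crossings of a cut, an idea used for annealing by Connors and Kumar [6]. It then descends through nested sets, as in [3,9].

Assume that $c$ is not constant, and let $\gamma$ be the smallest difference between distinct costs. Call a finite sequence $Y_m=X_{k_0+rm}$ a *$(\beta,\varepsilon)$-window* if its conditional transition probabilities are

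- at most $e^{-\beta(h(i,j)-c_i-\varepsilon)}$ for all pairs $(i,j)$, and
- at least $e^{-\beta(\lambda-c_i+\varepsilon)}$ for each link $(i,j)$ at level $\lambda$ used in (c).

For each $\varepsilon>0$ and all large $k$, any such sequence with iteration numbers in $[k/2,4k]$ is a $(\beta_k,\varepsilon)$-window. Put
$$Q=(2N^2e^{2\varepsilon\beta})^N .$$

The next two lemmas are conditional on the history at the start of a window. They apply equally from any stopping time within it. For a stopping time $\tau$ in the window, let $\nu(i)$ be the expected number of indices $m<\tau$ with $Y_m=i$. Put $u(i)=\nu(i)e^{\beta c_i}$.

**Lemma A.1.** *Let $i\in\Omega$ and $s\in S$. Put $\chi=0$ if $Y_0=s$, and $\chi=1$ otherwise. Then*
$$u(i)\le Q\,\bigl(u(s)+\chi e^{\beta h(i,s)}\bigr).$$

**Proof.** List the solutions as $z_1,\dots,z_N$ in nonincreasing order of $u$. It may be assumed that $i$ precedes $s$. Let $A=\{z_1,\dots,z_q\}$ contain $i$ but not $s$, and define
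$$\lambda=\min\{h(a,s'):a\in A,\ s'\in S\setminus A\}\le h(i,s),$$
$$A'=A\cup\{j:h(a,j)<\lambda\text{ for some }a\in A\}.$$
Note that $A'$ contains no member of $S\setminus A$.

Apply (c) to a pair attaining $\lambda$. The chain contains a link at level $\lambda$ from $A$ to $S\setminus A$. The expected number of exits from $A'$ up to time $\tau$ is therefore at least $u(z_q)e^{-\beta(\lambda+\varepsilon)}$.

By (1), $h(j,l)\ge\lambda$ whenever $j\notin A'$ and $l\in A'$. The expected number of entries into $A'$ is therefore at most $N^2u(z_{q+1})e^{-\beta(\lambda-\varepsilon)}$.

Exits outnumber entries by at most $\chi$, since $s\notin A'$. With $y=\chi e^{\beta h(i,s)}$, it follows that
$$u(z_q)+y\le2N^2e^{2\varepsilon\beta}\bigl(u(z_{q+1})+y\bigr).$$
Iterate this inequality from $i$ to $s$. □

**Lemma A.2.** *Suppose that $Qe^{-\beta\gamma}\le1/2$.*

(i) *If $Y_0=s\in S$ and $\lambda>c_s$, then*
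$$\Pr\bigl(Y\text{ leaves }\{j:h(s,j)<\lambda\}\text{ within }T\text{ steps}\bigr)\le Q^2Te^{-\beta(\lambda-c_s)}.\tag{3}$$

(ii) *Let $A\subseteq\Omega$ and $a\ge0$. Suppose that every $i\in A$ has an $s\in S$ with $h(i,s)\le c_i+a$, and with either $c_s<c_i$ or $s\notin A$. Then*
$$\Pr(Y_0,\dots,Y_{T-1}\in A)\le Q^2e^{\beta a}/T.\tag{4}$$

**Proof.** For (i), take $\tau=T$. Lemma A.1 gives $u(i)\le QTe^{\beta c_s}$ for all $i$. By (1), every transition out of the set has elevation at least $\lambda$. The expected number of such transitions is thus at most $N^2e^{\varepsilon\beta}QTe^{-\beta(\lambda-c_s)}$.

For (ii), assume $Y_0\in A$, and let $\tau$ be the smaller of $T$ and the first time outside $A$. Then $\nu$ vanishes outside $A$. Choose $i$ maximizing $\nu$, and take the corresponding $s$. Lemma A.1 gives
$$\nu(i)\le Q\nu(s)e^{-\beta(c_i-c_s)}+Qe^{\beta a}\le\nu(i)/2+Qe^{\beta a}.$$
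The mean of $\tau$ is therefore at most $2NQe^{\beta a}\le Q^2e^{\beta a}$. Markov's inequality gives (4). □

*Convergence.* Let $\lambda_0<\dots<\lambda_J$ be the distinct costs, and define
$$C_q=\{i:h(i,g)\le\lambda_q\text{ for some }g\in G\}.$$
Thus $C_0=G$ and $C_J=\Omega$. Fix $0<\delta\le\gamma/(J+1)$. Choose $\varepsilon$ so that $Q^2\le e^{\delta\beta/2}$ for large $\beta$. Put $T_0=0$ and, for $1\le q\le J$,
$$a_q=\min\{d^*,\lambda_q-\lambda_0-\gamma\},\qquad T_q=\lceil e^{\beta(a_q+q\delta)}\rceil .$$
For large $\beta$, $T_{q-1}\le T_q/2$.

The set $A_q=C_q\setminus(G\cap S)$ satisfies the hypothesis of Lemma A.2(ii) with $a=a_q$. For $i\in G$, this follows from (b). Any other $i\in C_q$ has depth at most $a_q$, so there is a cheaper $j$ with $h(i,j)\le c_i+a_q$. Applying (b) to $j$ supplies the required $s$.

Consider a window $Y_0,\dots,Y_n$ with $n\ge T_J$. Let $\mathcal A_q$ be the event that $Y_m\in C_q$ for all $n-T_q\le m\le n$. If $\mathcal A_q$ occurs and $\mathcal A_{q-1}$ does not, then two cases are possible.

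*Case 1:* The process stays in $A_q$ for $n-T_q\le m<n-T_{q-1}$. By (4), this has probability at most $2e^{-\delta\beta/2}$.

*Case 2:* In that period the process first visits $G\cap S$ at some solution $s$, and it then leaves $\{j:h(s,j)<\lambda_q\}\subseteq C_{q-1}$ by time $n$. By (3), this has probability at most $2Q^2e^{\beta(q\delta-\gamma)}\le2e^{-\delta\beta/2}$.

Since $\mathcal A_J$ is certain, summing over $q$ gives
$$\Pr(Y_n\notin G)\le4Je^{-\delta\beta/2}.\tag{5}$$

If $\liminf t_k\log k>d^*$, choose $\delta$ so that also $d^*+(J+1)\delta<\liminf t_k\log k$. With $\beta=\beta_k$, this gives $rT_J\le k/2$ for large $k$. Hence (5) applies to a window ending at $X_k$, which proves part (i) of Hajek's rule.

*Nonconvergence.* Suppose that $t_k\log k\to d\in(0,d^*)$. Applying (b) to a solution of depth $d^*$ gives a local optimum $s\in S$ of the same cost and depth. Define
$$C=\{j:h(s,j)\le c_s+d\},\qquad B=\{j\in C\cap S:c_j=c_s\}.$$
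No solution in $C$ is cheaper than $s$, so $C\cap G=\emptyset$.

Let $\lambda$ be the smallest cost exceeding $c_s+d$. By (1), $C=\{j:h(s',j)<\lambda\}$ for every $s'\in B$. Moreover, $C\setminus B$ satisfies the hypothesis of Lemma A.2(ii) with $a=\max\{0,d-\gamma\}<d$. To see this, use $s$ for the solutions that cost more than $c_s$, and use (b) for the others.

Put $Y_m=X_{rm}$ and $I_q=[2^q,2^{q+1})$. For large $q$, the indices in $I_q\cup I_{q+1}$ form a window with $\beta=(q\log2)/d$. After a visit to $B$ during $I_q$, the process stays in $C$ through $I_{q+1}$ and visits $B$ during $I_{q+1}$, except with probability at most
$$Q^2\bigl(2^{q+2}\,2^{-q(\lambda-c_s)/d}+2^{qa/d}\,2^{-q-1}\bigr).$$
These bounds follow from (3) and (4), and they are summable in $q$ when $\varepsilon$ is small.

Start from $X_0=s$. By (d), $Y_{2^q}=s$ with positive probability. For large $q$, the sequence $Y$ then remains in $C$ forever with conditional probability at least $1/2$. This proves part (ii). □

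## Appendix 2. Proof of Theorem 3.2

For exponential tails, every $a\ge0$ satisfies
$$\Pr(\|\xi(k)\|_1\ge a)\le e^{-\beta_k(a-o(1))}.\tag{6}$$
To see this, round each $\min\{|\xi_e|,a\}$ down to a multiple $a_e$ of $\delta>0$. On the event in (6), $\sum_e a_e\ge a-|E|\delta$. There are finitely many possible vectors $(a_e)$. By (2) and independence, each has probability at most $\exp\{-\beta_k(\sum_e a_e-o(1))\}$. Now let $\delta\to0$.

Moreover, for every open $O\subseteq\mathbb R^E$ and every $\zeta\in O$,
$$\Pr(\xi(k)\in O)\ge e^{-\beta_k(\|\zeta\|_1+o(1))}.\tag{7}$$
Indeed, $O$ contains boxes arbitrarily close to $\zeta$ whose sides avoid zero, and $f_k(a)-f_k(b)=e^{-\beta_k(a+o(1))}$ for $0<a<b$.

Apply Theorem 3.1 with $r=1$ and $S=\Omega$. Lemma 3.1 and (6) give (a), and (b) holds with $s=i$.

For neighbors $i$ and $j$, choose a component used by exactly one of them. Perturbing it by $\max\{\Delta_{i,j},0\}+\delta$, with the appropriate sign, makes $j$ strictly cheaper than $i$. This is an open condition on the noise.

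Given such noise, with probability at least $p_kN^{-M_k}=e^{-o(\beta_k)}$ the coin selects the short descent, its first trial generates $j$, and all later trials generate $i$. The later trials are rejected, so the descent ends at $j$.

By (7), on letting $\delta\to0$, the pair $(i,j)$ is a link at level $\max\{c_i,c_j\}$. Following a path of least elevation gives (c). □

## Appendix 3. Proof of Theorem 3.3

Again take $r=1$ and $S=\Omega$. Only (c) remains to be verified.

Suppose that, for arbitrarily small $\delta>0$, there is a noise vector of norm at most $a+\delta$ under which no neighbors tie and some complete descent leads from $i$ to $j$. That descent remains valid on an open set of noise vectors, and it is followed with probability at least $N^{-N}$. By (7), $(i,j)$ is then a link at level $c_i+a$.

The private components allow the cost of each solution to be shifted separately. The norm of such noise is the sum of the absolute shifts. In the constructions below, ties are broken by further shifts that are as small as desired.

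First note the following fact.

(∗) *If $z$ is a cheapest neighbor of $j$ and $c_z<c_j$, then $(z,j)$ is a link at level $c_j$.*

Indeed, lower the cost of $j$ to just below $c_z$. The move from $z$ to $j$ is then improving, and $j$ is a perturbed local optimum.

It is now shown, by induction over the cost values $\lambda$, that $h(i,j)\le\lambda$ implies the existence of a chain from $i$ to $j$ at level $\lambda$. It suffices to consider neighbors $i,j$ with $c_i,c_j\le\lambda$.

If (∗) applies with $z=i$, there is nothing more to prove. Otherwise, raise the cost of $i$ to just above $\max\{c_i,c_j\}$, which makes the move to $j$ improving. Up to an arbitrarily small amount, this uses norm at most $\lambda-c_i$.

*Case 1:* The solution $j$ has no cheaper neighbor in the unperturbed problem. Lower its cost slightly. It is then a perturbed local optimum, so $(i,j)$ is a link at level $\lambda$.

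*Case 2:* The solution $j$ has a cheapest neighbor $z\ne i$ with $c_z<c_j$. Let the descent move from $i$ to $j$ to $z$, and then continue to its end $z'$. After reaching $z$ it avoids $i$, and all other shifts are arbitrarily small. Hence it visits only solutions of true cost at most $c_z$, and $h(z',z)\le c_z<\lambda$.

Since $\Omega$ is finite, one endpoint $z'$ occurs for arbitrarily small $\delta$. Thus $(i,z')$ is a link at level $\lambda$. The induction hypothesis supplies a chain from $z'$ to $z$, and (∗) extends it to $j$. □

## Appendix 4. Proofs of Theorem 3.4 and Corollary 3.1

Replacing a component by its complement changes each cost function by a constant and reverses the signs of that component's weight and noise. It may therefore be assumed that all $w_e\ge0$. For $R\subseteq E$, write $\tilde w(R)=\sum_{e\in R}\psi(w_e)$. In this proof, elevations and levels refer to $\tilde c$.

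Let $R$ be the set of components with negative perturbed weight. Almost surely, the improving moves are exactly those that add a member of $R$ or delete a nonmember. By (2), each set $R$ occurs with probability $\exp\{-\beta_k(\tilde w(R)+o(1))\}$. Given $R$, each complete descent is followed with probability at least $N^{-N}$.

A descent from $i$ visits only subsets of $i\cup R$, whose costs are at most $\tilde c_i+\tilde w(R)$. This proves (a) for one iteration. It also holds for $r=3$, because (1) implies
$$\bigl(h(i,l)-\tilde c_i\bigr)+\bigl(h(l,j)-\tilde c_l\bigr)\ge h(i,j)-\tilde c_i .$$
Condition (d) holds because $c$ and $\tilde c$ have the same local optima.

Say that $j$ is *below* $i$ if $j$ can be reached from $i$ by zero or more deletions within $\Omega$. Let $S$ be the set of solutions that admit no deletion, and take $r=3$. With $R=\emptyset$, a complete descent can lead from $i$ to any $s\in S$ below $i$, and later descents remain at $s$. Thus (b) holds, and $(i,s)$ is a link at level $\tilde c_i$.

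*Claim.* If $s,s'\in S$ are below $i$, then there is a chain in $S$ from $s$ to $s'$ at level $\tilde c_i$.

The proof is an induction on $|i|$, in the manner of Newman's diamond lemma [11]. Assume $s\ne s'$. Then $s$ is below $i\setminus\{f\}$ and $s'$ is below $i\setminus\{e\}$, for feasible deletions $f$ and $e$. If $e=f$, the induction hypothesis applies.

Otherwise, start at $i\setminus\{f\}$ and delete components other than $e$ for as long as possible. Call the resulting solution $j$, and choose $s_1\in S$ below $j$. Consider three consecutive iterations.

1. With $R=j\setminus s_1$, a descent can retrace the deletions from $s_1$ back to $j$. No member of $R$ is missing at $j$. The only deletion that can be feasible at $j$ is that of $e$. If it is feasible, then the path from $j$ to $s_1$ began with it, so $e\in R$. The descent is therefore complete at $j$.
2. With $R=i\setminus j$, a descent can retrace the deletions from $j$ back to $i$. Since $e\in j$, it can then delete $e$. All its later moves are deletions, so it ends below $i\setminus\{e\}$.
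3. With $R=\emptyset$, a descent continues to some $s_2\in S$ below $i\setminus\{e\}$.

The three values of $\tilde w(R)$ sum to $\tilde c_i-\tilde c_{s_1}$. Hence $(s_1,s_2)$ is a link at level $\tilde c_i$. The induction hypothesis joins $s$ to $s_1$, and $s_2$ to $s'$. This proves the claim.

To verify (c) for $i\ne s$, take a path $i=j_0,\dots,j_n=s$ of least elevation. One of $j_m,j_{m+1}$ is below the other, so some $s_m\in S$ is below both. The pair $(i,s_0)$ is a link at level $\tilde c_i$. The claim joins $s_{m-1}$ to $s_m$ at level $\tilde c_{j_m}$, and $s_{n-1}=s$. Theorem 3.4 now follows from Theorem 3.1.

For Corollary 3.1, if $\psi(a)/a$ is constant, then $\tilde c$ is a positive multiple of $c$. Otherwise, choose $a,b>0$ with $\psi(a)/a<\psi(b)/b$, and positive integers $m,n$ with
$$b/a<m/n<\psi(b)/\psi(a).$$
Let $\Omega$ consist of the independent sets of the complete bipartite graph with $m$ vertices of weight $-a$ on one side and $n$ vertices of weight $-b$ on the other. The first side is the unique minimizer of $c$, and the second is the unique minimizer of $\tilde c$. By Theorem 3.4, the method converges to the second side. □

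## Appendix 5. Proof of Theorem 4.1

The proof shows that, whatever the noise, falling into the trap $U=\{1000,0100\}$ is at least a constant times as likely as leaving it.

**Lemma A.3.** *Let $\theta,\rho,\kappa\in[0,1]$ and $A\ge0$. If*
$$\theta'\ge\kappa\rho\quad\text{and}\quad\theta'\ge\theta(1-A\rho)+(1-\theta)\kappa\rho,$$
*then $\theta'\ge\min\{\theta,\kappa/(A+1)\}$.*

**Proof.** Let $\theta^*$ be this minimum. If $\rho\ge1/(A+1)$, use the first inequality. Otherwise, the second gives $\theta'\ge\kappa\rho+\theta^*(1-(A+1)\rho)\ge\theta^*$. □

Fix an iteration and omit it from the notation. Put $\rho=\Pr(\xi_4+\xi_5<-6)$. Symmetry and independence give
$$\rho\ge f(4)f(2),\qquad\rho\ge f(6)/2.\tag{8}$$

*Entering the trap.* Let $\mathcal E$ be the event that
$$\xi_4+\xi_5<-6,\qquad\xi_1\le0,\qquad0\le\xi_2\le\xi_3,\qquad\xi_6,\xi_7,\xi_8,\xi_9\ge0 .$$
Then $\Pr(\mathcal E)\ge\rho\cdot\frac12\cdot\frac18\cdot\frac1{16}=\rho/256$. On $\mathcal E$, the following moves are improving.

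- Changing $x_4$ from 1 to 0 changes the perturbed cost by at most $v_4+v_5<0$.
- Changing $x_3$ from 1 to 0, when $x_4=0$, changes it by at most $4+v_2-v_3\le-1$.
- The move from $0000$ to $1000$ changes it by $v_1-v_6<0$.
- The move from $1100$ to $1000$ changes it by $-v_2<0$.

Hence every complete descent ends in $U$. A descent that starts in $U$ also keeps $x_3=x_4=0$ throughout.

*Leaving the trap.* Let $\mathcal L$ be the union of the following events:

- $|\xi_e|>6$ for some $e$;
- $\xi_2<-4$, and either $|\xi_1|>2$ or $\xi_3<-2$;
- $\xi_1<-4$, and either $|\xi_2|>2$ or $\xi_3<-2$.

By (8), $\Pr(\mathcal L)\le18f(6)+6f(4)f(2)\le42\rho$.

Suppose that $\mathcal L$ fails, and consider a complete descent from $1000$. Since $\|\xi\|_1\le54$, Lemma 3.1 excludes every solution of cost at least 100. The only possible first move is therefore to $1100$, and it requires $v_2<0$.

If this move is made, then $2\le v_1\le6$ and $v_3\ge7$, because $\mathcal L$ fails. The move to $0100$ is then improving. The move to $1110$ is not, since $v_3>v_1+v_2$. The descent therefore moves to $0100$ and ends there.

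The argument from $0100$ is symmetric. Thus, when $\mathcal L$ fails, every complete descent from $U$ avoids $1111$ and ends in $U$.

*Proof of* (i). Let $Z_0$ be the indicator of $X_0\in U$. Set $Z_k=1$ if $\mathcal E$ occurs at iteration $k$, or if $Z_{k-1}=1$ and $\mathcal L$ fails at that iteration. Set $Z_k=0$ otherwise. For every pivoting rule, $Z_k=1$ implies $X_k\in U$.

Since $\Pr(Z_0=1)=1/8$, Lemma A.3 with $A=42$ and $\kappa=1/256$ gives
$$\Pr(Z_k=1)\ge\frac1{256\cdot43}>2^{-14}\quad\text{for all }k.$$

*Proof of* (ii). The moves that a complete descent on $\Phi_n$ makes in one copy form a complete descent of that copy. Define $(Z_k)$ for each copy. These $n$ sequences are independent, since they depend only on the initial assignment and the noise. Also,
$$\Pr(Z_k=1\mid Z_{k-1}=1)\ge\max\{\rho/256,\,1-42\rho\}>2^{-14}.$$
Hence each copy has $Z_{k-1}=Z_k=1$ with probability at least $2^{-28}=8\alpha$.

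Such a copy avoids $1111$, and so costs at least 10, throughout descent $k$. By the Chernoff bound, there are at least $4\alpha n$ such copies, except with probability at most $e^{-\alpha n}$. A union bound over $k\le K$ completes the proof. □

## Appendix 6. Proofs of Corollaries 4.1 and 4.2

For Corollary 4.1, multiply the weights of $\Phi$ by $\sigma>0$. The estimates of Appendix 5 then hold with
$$\rho_k\ge f_k(6\sigma)/2=e^{-\beta_k(6\sigma+o(1))}.$$

A descent on $\Phi$ has at most 15 moves. Until it is complete, each trial produces a move with probability at least $1/4$. An $M_k$-trial descent is therefore incomplete with probability at most $15(3/4)^{\lfloor M_k/15\rfloor}$. Since $\liminf t_kM_k>0$, this is $o(\rho_k)$ when $\sigma$ is small.

For large $k$, an iteration thus ends in $U$ with probability at least $\rho_k/512>0$ from any solution. It leaves $U$ with probability at most $43\rho_k$. Lemma A.3 gives $\liminf\Pr(X_k\in U)>0$.

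For Corollary 4.2, observe one copy of $\Phi$ at the trials that select one of its variables. It then follows the one-trial noising method on $\Phi$.

Fix $\delta$ and $\varepsilon$ for $\Phi$ as in the proof of (5). For Laplace noise of constant scale $1/\beta$, the estimates of Appendix 2 show that this process forms a $(\beta,\varepsilon)$-window of any length, once $\beta$ is large. Take $\beta=(4/\delta)\log n$. By (5), a copy that has received at least $T_J$ trials is nonoptimal with probability at most $4J/n^2$.

The number $T_J$ grows as a fixed positive power of $n$. After at least $2nT_J$ iterations, a given copy has received fewer than $T_J$ trials with probability at most $e^{-T_J/4}$. The total failure probability is therefore at most $4J/n+ne^{-T_J/4}$, which tends to zero. □
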